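# Non-monotone Submodular Maximization in Fewer than $n$ Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic algorithms that maximize a non-negative submodular function with fewer value queries than there are elements. For a matroid constraint and a non-monotone objective, the smallest budget known to give a constant ratio was $2n$. We show that $\varepsilon n$ queries suffice for every fixed $\varepsilon>0$. More generally, $n/c$ queries give an $\Omega(1/(pc))$ approximation over any $p$-extendible system, a class that contains the $p$-matchoids. This trade-off is optimal up to an absolute constant among deterministic algorithms with polynomially many independence queries. For monotone objectives, we also determine the optimal ratio on each individual matroid, up to an absolute constant.

## 1 Introduction

**Algorithms with few queries.** The cost of maximizing a submodular function $f$ on $n$ elements is usually measured by the number of evaluations of $f$. For monotone $f$ and a matroid constraint, $n$ queries give a deterministic $1/4$ approximation [4, 8]. Balkanski, DiSilvio, Kuhnle and Peng [4] extend this in two directions. They obtain $1/(4p)$ with $n$ queries for monotone $f$ over a $p$-matchoid, and $1/(6+4\sqrt2)$ with $2n$ queries for general $f$ over a matroid.

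**Below one query per element.** A deterministic algorithm with fewer than $n$ queries has to examine elements in groups. For monotone $f$ under a size constraint, Kuhnle [16] does so by merging blocks of $c$ elements. As noted in [4], this reduction fails for matroids.

Non-monotonicity is a more basic obstacle, because a group of small value can contain an element of huge value. For the cut function of a single heavy arc $(a,b)$, the set $\{a\}$ is optimal while $\{a,b\}$ has value zero. This leads to the following question.

> *Does a deterministic algorithm need a query for every element when the objective is not monotone? If not, what ratio can $n/c$ queries guarantee?*

**Our results.** Our main result covers all three settings of [4], since matroids are $1$-extendible and $p$-matchoids are $p$-extendible. Throughout, $n$ is larger than an absolute constant, and all hidden constants are absolute.

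**Theorem.** *Let $c\ge1$ and $pc\le n^{1/5}$. There is a deterministic $\Omega(1/(pc))$-approximation algorithm for non-negative submodular maximization over a $p$-extendible system with query complexity $n/c$.*

The algorithm arranges elements in square grids and queries rows and columns. A valuable element can still hide in a grid whose rows and columns all have small marginal value. We show that non-negativity imposes one global budget on everything hidden in this way, across all grids and all stages of the algorithm.

Our second result shows that the product $pc$ cannot be avoided.

**Theorem.** *Let $c\ge2$ and $pc\le n^{1/5}$. Every deterministic algorithm for $p$-extendible systems with $n/c$ value queries and polynomially many independence queries has ratio $O(1/(pc))$ for large $n$, even on modular functions.*

This separates deterministic from randomized algorithms. On modular functions, the sampling algorithm of [11] has expected ratio $1/(p+1)$ with $n/(p+1)$ expected value queries. At that budget, the optimal deterministic ratio is $\Theta(1/p^2)$.

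Our third result holds matroid by matroid. It says that one query is worth about one unit of rank.

**Theorem.** *Fix a loopless matroid with rank function $r$, and let $q\ge n^{5/6}$. The best deterministic ratio for monotone submodular maximization over this matroid with $q$ queries is*
$$\Theta\Big(\min\Big\{1,\ \min_{X\neq\emptyset}\frac{r(X)+q}{|X|}\Big\}\Big).$$

### 1.1 Related work

**Larger query budgets.** Over a matroid, deterministic algorithms achieve $1-1/e-\varepsilon$ for monotone objectives with nearly linearly many queries [22], and $0.401$ for general objectives with polynomially many [7]. Nearly linear deterministic algorithms for general objectives are known for matroids [15] and $p$-extendible systems [12]. We know of no earlier deterministic constant-factor algorithm for general objectives over a matroid with fewer than $2n$ queries.

**Relationship to Balkanski et al. [4].** We follow [4] in measuring gains against growing infeasible sets. We also keep two disjoint such sets, as in [4, 15]. Their analysis uses the exact marginal value of every element. Our algorithm never learns this value for most elements.

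**Relationship to Haba et al. [14].** Our first phase is a grouped version of their streaming algorithm, which keeps one independent set for each range of marginal values. Our second phase is a variant of threshold greedy [3] with changing group sizes. Computing a rough estimate of the optimum first is an idea from [16, 17], and running unconstrained maximization inside a greedy solution comes from [13].

**Universal families.** Lemma 2.6 below is Razborov's argument on submodular complexity measures [20], started from an arbitrary partition. Related universal families for unconstrained maximization appear in [1, 6]. Pooling by rows and columns is a classical design in group testing.

**Lower bounds.** Under a size constraint $k$, a constant ratio requires $\Omega(n/k)$ queries [16, 17], and Peng and Rubinstein [19] prove a bound of $\tilde\Omega(n)$. These bounds allow randomization. Deterministic exact optimization of a modular function requires $n-1$ queries [2]. The set systems in our Section 3 are adapted from [11].

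### 1.2 Preliminaries

Let $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ be submodular, with $|\mathcal N|=n$, and write $f(X\mid A)=f(X\cup A)-f(A)$. We assume $f(\emptyset)=0$. Otherwise we lower $f(\emptyset)$ to zero, which preserves submodularity, and compare the output with $\emptyset$ at the end. For a vector $w$, let $w(X)=\sum_{e\in X}w_e$. Logarithms are in base two. Every non-negative submodular $g$ satisfies
$$g(X\cup Y)\le g(X)+g(Y)\qquad\text{and}\qquad g(X\cap Y)\le g(X)+g(Y).\tag{1}$$

A downward-closed family $\mathcal I$ of *independent* sets is *$p$-extendible* [18] if the following holds. Whenever $A\subseteq B\in\mathcal I$ and $A+e\in\mathcal I$, there is $Y\subseteq B\setminus A$ with $|Y|\le p$ and $(B\setminus Y)+e\in\mathcal I$. Contracting an independent set preserves this property. We assume that singletons are independent. An independent set $S$ *blocks* $e$ if $S+e\notin\mathcal I$.

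Let $O\in\mathcal I$ be optimal and $\mathrm{OPT}=f(O)$. *Query complexity* counts value queries. Our algorithms make polynomially many independence queries.

**Proposition 1.1.** *Let $S,I\in\mathcal I$, and let $J\subseteq I\setminus S$ be maximal with $S\cup J\in\mathcal I$. Then $|I\setminus(S\cup J)|\le p|S|$. In particular, $S$ blocks at most $p|S|$ elements of $I$.*

*Proof.* Start from the pair $J\subseteq I$ and insert the elements of $S$ into both sets, one at a time. Each insertion deletes at most $p$ elements from the larger set and none from the smaller. The larger set ends as an independent set between $S\cup J$ and $S\cup I$. By maximality, it equals $S\cup J$. ∎

We use three known facts.

* **(F1)** If $g$ is non-negative and submodular, a uniformly random set has expected value at least $\frac14\max g$ [10].
* **(F2)** For such $g$, deterministic double greedy finds a set of value at least $\frac13\max g$ with linearly many queries [5].
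* **(F3)** If $g$ is submodular on $E$ and $g(\emptyset)=0$, there is a vector $y\le0$ with $y(X)\le g(X)$ for all $X\subseteq E$ and $y(E)=\min g$ [9].

## 2 An approximation algorithm in $n/c$ queries

We first give an algorithm, QuickGrid, that receives an integer $c\ge2$ and an estimate $V>0$. With $h=pc\le n$, its analysis assumes
$$V\le\mathrm{OPT}\le h^2V.\tag{2}$$
The proof of Theorem 2.4 removes this assumption.

**Description of the algorithm.** A *grid of side $b$* is a set of $b^2$ elements arranged in a square. Its rows and columns are its *lines*. A single element is a grid of side one.

The algorithm grows two disjoint sets $A^1,A^2$, which need not be independent. It stores their values, so each marginal value costs one query. A grid is *$\tau$-certified* for $A^s$ if each of its lines $L$ satisfied $f(L\mid A^s)<\tau$ at some moment of the run.

> **Algorithm 1: Probe$(G,A,\tau)$**
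>
> 1. Compute $f(L\mid A)$ for every line $L$ of $G$. If all these values are below $\tau$, return nothing.
> 2. Otherwise, take a line with $f(L\mid A)\ge\tau$ and return the $e\in L$ that maximizes $f(e\mid A)$.

On a grid of side $b$, Probe makes at most $3b$ queries. It either certifies the grid or, by submodularity, returns an element with $f(e\mid A)\ge\tau/b$.

Each element that is not accepted into $A^1\cup A^2$ receives a *label* $\tau$ and a *witness*, which is a $\tau$-certified grid containing it. Phase 1 computes labels that may be too large by a factor polynomial in $h$. Phase 2 lowers them. To *record* an independent set means to evaluate it and keep it as a candidate output.

> **Algorithm 2: QuickGrid$(c,V)$**
>
> Let $\theta_j=(4p)^jh^4V/n$ for $j\ge0$, and $T=\lceil\log(200h^5)\rceil$.
>
> *Phase 1.*
> 1. Set $U=\mathcal N$, and let $A^1,A^2,I_0,I_1,\dots$ be empty. The *level* of $e$ is the least $\ell\ge0$ such that no $I_j$ with $j\ge\ell$ currently blocks $e$.
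> 2. While $U\ne\emptyset$:
>    * Take a grid $G\subseteq U$ whose elements have a common level $\ell$. Use side $c$ if possible, and side one otherwise.
>    * Run Probe$(G,A^s,c\theta_\ell)$ for $s=1,2$.
>    * If some call returns an element, take one such $e$ and set $\delta_e=\max_s f(e\mid A^s)$. Move $e$ from $U$ to one set $A^s$ that attains the maximum. Also add $e$ to the $I_j$ with $\theta_j\le\delta_e<\theta_{j+1}$.
>    * Otherwise, remove $G$ from $U$ and give its elements label $c\theta_\ell$ and witness $G$.
> 3. For each parity, scan the sets $I_j$ with $j$ of that parity in decreasing order of $j$, and greedily build an independent set $J$. Record $J\cap A^1$ and $J\cap A^2$.
>
> *Phase 2.*
>
> 4. For $s=1,2$: call the elements outside $A^1\cup A^2$ *live*, and reset their labels and witnesses to those of Phase 1. Then run Round$(A^s,ct^2)$ for $t=T,T-1,\dots,1$.
> 5. Return the best recorded set.

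In step 2 we have $\delta_e\ge\theta_\ell$, so $j\ge\ell$ and $I_j$ stays independent.

In the next subroutine, to *settle* $G$ means to remove $G$ from $U$ and give the elements of $G\setminus A$ label $\tau/2$ and witness $G$. Elements added to $A$ stop being live.

> **Algorithm 3: Round$(A,b)$**
>
> 1. Set $S=\emptyset$.
> 2. For each label $\tau$ present at the start of the round, in decreasing order, let $U$ be the live elements that started the round with label $\tau$. Repeat:
>    * Remove from $U$ the elements blocked by $S$. They keep their labels and witnesses. If $U=\emptyset$, go to the next label.
>    * Greedily grow $G\subseteq U$ with $S\cup G\in\mathcal I$, until $|G|=b^2$ or $G$ is maximal.
>    * If $|G|=b^2$, arrange $G$ as a grid. For each line $L$ in turn, add $L$ to $A$ and $S$ if $f(L\mid A)\ge\tau/2$. Then settle $G$.
>    * Otherwise, replace $G$ by any grid in $U$, of side $b$ if possible and side one if not. If Probe$(G,A,\tau/2)$ returns $e$, move $e$ from $U$ to $A$ and $S$. If it returns nothing, settle $G$.
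> 3. Record $S$. Also record a subset of $S$ with value $\Omega(1/\log b)\cdot\max_{X\subseteq S}f(X)$, using Corollary 2.7.

The set $S$ is always independent. A line has marginal value zero once it is added to $A$, so every settled grid is $(\tau/2)$-certified.

### 2.1 Overview of analysis

Let $\mathrm{ALG}$ be the value returned. Let $A^0$ be the set of elements accepted in Phase 1, and $R$ the set accepted in Phase 2. Let $u^s$ be the vector of labels after the last round for $A^s$, set to zero on elements that are not live at that time.

The analysis rests on three lemmas. The first says that the final labels are small on every independent set.

**Lemma 2.1.** *For $s\in\{1,2\}$ and $I\in\mathcal I$, we have $u^s(I)\le\mathrm{OPT}/8+24h\cdot\mathrm{ALG}$.*

For monotone $f$, a label is an upper bound on a marginal value. This is false in general. The second lemma shows that it remains true in aggregate, up to a factor of two and a small additive error.

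**Lemma 2.2.** *For $s\in\{1,2\}$ and $Y\subseteq\mathcal N\setminus R$,*
$$f(Y\cup A^s)\le2u^s(Y)+O(\sqrt c\,\log^5h)\cdot\mathrm{ALG}.$$
*Moreover, $f(Z)\le O(\log^2h)\cdot\mathrm{ALG}$ for every $Z\subseteq R$.*

**Lemma 2.3.** *QuickGrid makes $O(n/c+pc^3\log^9n)$ queries.*

**Theorem 2.4.** *If $c\ge1$ and $pc\le n^{1/5}$, there is a deterministic $\Omega(1/(pc))$-approximation algorithm with query complexity at most $n/c$.*

*Proof.* First consider one run of QuickGrid under (2), and let $Y=O\setminus R$. The sets $A^1,A^2$ are disjoint, so $Y=(Y\cup A^1)\cap(Y\cup A^2)$. By (1) and Lemmas 2.1 and 2.2,
$$\mathrm{OPT}\le f(O\cap R)+f(Y\cup A^1)+f(Y\cup A^2)\le\frac{\mathrm{OPT}}2+\big(96h+O(\sqrt h\log^5h)\big)\mathrm{ALG}.$$
Hence $\mathrm{OPT}\le C_0h\cdot\mathrm{ALG}$ for an absolute constant $C_0\ge1$.

It remains to supply $V$. Place $\mathcal N$ in a square array of side $\lceil\sqrt n\rceil$, leaving some cells empty. Query all rows and columns, and let $Q$ be the largest answer. By (1), each singleton has value at most $2Q$, and $Q/n\le\mathrm{OPT}\le2nQ$. If $Q=0$, return $\emptyset$.

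Otherwise, fix a large constant $K\ge2C_0$. Let $c_i=2^i\lceil Kc\rceil$ for $0\le i\le d=\lceil\log\log n\rceil$. Run QuickGrid$(c_d,V)$ for the $O(\log n)$ values $V=2^jQ/n$ in $[Q/n,2nQ]$, and abort any run that exceeds the bound of Lemma 2.3. One of these values satisfies (2).

Then, for $i=d-1,\dots,0$, run QuickGrid$(c_i,V)$ with $V$ the best value found so far. By induction,
$$V\le\mathrm{OPT}\le2C_0pc_iV\le(pc_i)^2V,$$
so (2) holds each time. The last run has ratio $\Omega(1/(pc))$.

Since $c_d\ge c_0\log n$ and the $c_i$ grow geometrically, the total number of queries is
$$O(n/c_0)+O(\sqrt n)+pc_0^3\log^{O(1)}n.$$
The first term is at most $n/(2c)$ for large $K$. The other two are $o(n/c)$, because $pc^4\le n^{4/5}$. ∎

### 2.2 Proof of Lemma 2.1

We first bound the weight accepted in Phase 1.

**Lemma 2.5.** $\delta(A^0)\le6\,\mathrm{ALG}$.

*Proof.* Fix a parity, and let $i,j$ range over that parity. By Proposition 1.1, the scan in step 3 discards at most $p\sum_{i>j}|I_i|$ elements of $I_j$. The discarded weight is therefore at most
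$$p\sum_i|I_i|\sum_{j\le i-2}\theta_{j+1}\le p\sum_i|I_i|\cdot\frac{\theta_i}{4p}\cdot\frac{16}{15}\le\frac13\sum_i\delta(I_i).$$
So the four recorded sets have total weight at least $\frac23\delta(A^0)$. Each such set $X$ lies in a single $A^s$, and submodularity gives $\delta(X)\le f(X)\le\mathrm{ALG}$. ∎

*Proof of Lemma 2.1.* Let $W$ be the largest total label of an independent set of live elements.

Consider the labels of Phase 1. Those given at level zero total at most $nc\theta_0\le h^5\,\mathrm{OPT}$. An element labeled at level $\ell\ge1$ is blocked by $I_{\ell-1}$, so an independent set contains at most $p|I_{\ell-1}|$ such elements. Their labels total at most
$$\sum_{\ell\ge1}p|I_{\ell-1}|\,c\theta_\ell\le4p^2c\,\delta(A^0)\le24h^2\,\mathrm{OPT}.$$
Thus $W\le25h^5\,\mathrm{OPT}$ before the first round for $A^s$.

Now consider a round with parameter $b$, starting labels $u$, and starting set $A$. Each addition at label $\tau$ raises $f(A)$ by at least $\tau/(2b)$ per new element. Hence
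$$u(S)\le2b\,f(S\mid A)\le2b\,f(S)\le2b\cdot\mathrm{ALG}.$$

Let $I$ be an independent set of elements that are live after the round, and let $I'\subseteq I$ consist of those whose labels were not halved. For each $x>0$, the elements of $I'$ with label at least $x$ are blocked by $\{e\in S:u_e\ge x\}$. Applying Proposition 1.1 and integrating over $x$ gives $u(I')\le p\,u(S)$. So the round replaces $W$ by at most $W/2+2pb\cdot\mathrm{ALG}$.

The round with $b=ct^2$ is followed by $t-1$ further rounds. At the end, therefore,
$$W\le\frac{25h^5}{2^T}\mathrm{OPT}+\sum_{t\ge1}\frac{2pct^2}{2^{t-1}}\mathrm{ALG}\le\frac{\mathrm{OPT}}8+24h\cdot\mathrm{ALG}.\qquad∎$$

### 2.3 Proof of Lemma 2.2

The proof has three parts:

1. Bound the maximum of a non-negative submodular function by its values on a few sets.
2. Bound the value of any subset of a grid in terms of the lines.
3. Charge the errors of all grids to a single vector.

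#### 2.3.1 Separating sets

**Lemma 2.6** (after [20]). *Let $g$ be non-negative and submodular on $D$, and let $\mathcal P$ be a partition of $D$. Suppose that any two elements of the same part are separated by one of $X_1,\dots,X_d\subseteq D$. Let $M$ be the maximum of $g$ over unions of parts. Then*
$$\max g\le4M+2\sum_{i=1}^d\big(g(X_i)+g(D\setminus X_i)\big).$$

*Proof.* Refine $\mathcal P$ by $X_1,\dots,X_i$, and let $Z_i$ be a uniformly random union of the resulting parts. Let $Z,Z'$ be independent copies of $Z_{i-1}$, and write $X=X_i$ and $\bar X=D\setminus X$. The set
$$(Z\cap X)\cup(Z'\cap\bar X)=(Z\cup\bar X)\cap(Z'\cup X)$$
is distributed as $Z_i$. Apply (1) to both expressions, add, and take expectations:
$$\begin{aligned}2\,\mathbb E g(Z_i)&\le\mathbb E\big[g(Z\cap X)+g(Z\cup X)+g(Z\cap\bar X)+g(Z\cup\bar X)\big]\\&\le2\,\mathbb E g(Z_{i-1})+g(X)+g(\bar X).\end{aligned}$$
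We have $\mathbb E g(Z_0)\le M$, and $Z_d$ is a uniformly random subset of $D$. The claim follows from (F1). ∎

**Corollary 2.7.** *Given $S\subseteq\mathcal N$ and $b\ge2$, one can deterministically find a subset of $S$ with value at least $\max_{X\subseteq S}f(X)/(12+4\lceil\log b\rceil)$, using $O(n/b+\log b)$ queries.*

*Proof.* Split $S$ into $\lceil|S|/b\rceil$ parts of size at most $b$, and run (F2) with the parts as elements. Number the elements within each part from zero, and let $X_i$ contain those whose $i$th bit is one. Return the best among the output of (F2), the sets $X_i$, and the sets $S\setminus X_i$. Lemma 2.6 gives the bound. ∎

#### 2.3.2 Subsets of one grid

**Lemma 2.8.** *Let $G$ be a grid of side $b$, and let $\lambda=\lceil\log b\rceil+2$. Let $g$ be non-negative and submodular with $g(\emptyset)=0$. Suppose that a number $\tau\ge0$ and a vector $m\ge0$ satisfy $g(L)\le\tau+m(L)$ for every line $L$. Then every $Y\subseteq G$ satisfies*
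$$g(Y)\le2\tau|Y|+4\sqrt{\lambda b}\;m(G).$$

*Proof.* Suppose first that $|Y|\ge\lambda b$. Apply Lemma 2.6 with the rows as parts, and with $X_i$ the union of the columns whose $i$th bit is one. The values of the rows sum to at most $b\tau+m(G)$, and so do those of the columns. By (1),
$$g(Y)\le2\lambda\big(b\tau+m(G)\big)\le2\tau|Y|+2\lambda\,m(G).$$
This suffices because $\lambda\le4b$.

Now suppose that $|Y|<\lambda b$. Consider a set $Y'$ with at most one element in each row. For each column $C$, the set $Y'\cap C$ is the intersection of $C$ with the union of the rows that meet $Y'\cap C$. No row is used for two columns, so (1) gives
$$g(Y')\le\sum_{L:\,L\cap Y'\ne\emptyset}g(L)\le2\tau|Y'|+2m(G).\tag{3}$$
By symmetry, (3) also holds for sets with at most one element in each column.

Call a row *heavy* if it contains more than $\sqrt{|Y|}$ elements of $Y$. There are at most $\sqrt{|Y|}$ heavy rows, and the part of $Y$ in any one of them satisfies (3). The rest of $Y$ splits into at most $\sqrt{|Y|}$ sets with at most one element per row. Summing (3) over these at most $2\sqrt{\lambda b}$ sets proves the claim. ∎

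#### 2.3.3 A common budget for all grids

*Proof of Lemma 2.2.* There are $2T=O(\log h)$ rounds, each with $b\le cT^2$. By step 3 of Round, every subset of a round's set $S$ has value $O(\log h)\cdot\mathrm{ALG}$. The claim about $Z\subseteq R$ now follows from (1).

Fix $s$, and let $A$ be the final $A^s$. We construct a vector $y\in\mathbb R^{\mathcal N}$. Order $A$ by time of insertion, breaking ties arbitrarily. For $e\in A$, let $y_e$ be the marginal value of $e$ to its predecessors. On $\mathcal N\setminus A$, let $y$ be the vector given by (F3) for $f(\cdot\mid A)$. Since $f$ is non-negative,
$$y(\mathcal N\setminus A)\ge-f(A).\tag{4}$$
For every $X\subseteq\mathcal N$, submodularity gives
$$y(X)\le f(X\cap A)+f(X\setminus A\mid A)\le f(X).$$
So $f-y$ is non-negative and submodular. It vanishes on $A$ and on every earlier state of $A^s$.

Let $y^+$ and $m$ be the positive and negative parts of $y$, so that $y=y^+-m$. From $y(A)=f(A)$ and (4), both $f(A)$ and $m(\mathcal N)$ are at most $y^+(A)$. On $A\cap A^0$ we have $y=\delta$. For the set $S$ of any round, $y^+(S)\le f(\{e\in S:y_e>0\})=O(\log h)\cdot\mathrm{ALG}$. Together with Lemma 2.5, this gives
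$$\max\{f(A),\,m(\mathcal N)\}\le y^+(A)=O(\log^2h)\cdot\mathrm{ALG}.\tag{5}$$

Define $g(X)=(f-y)(A\cup X)$. This function is non-negative and submodular, and $g(\emptyset)=0$. Let $A'$ be any state of $A^s$ during the run, and let $L$ be any set. Applying (1) to $f-y$ gives
$$g(L)\le(f-y)(A)+(f-y)(A'\cup L)=f(L\mid A')-y(L\setminus A')\le f(L\mid A')+m(L).\tag{6}$$
Thus every grid that is $\tau$-certified for $A^s$ satisfies the hypothesis of Lemma 2.8, with the same $g$ and the same $m$.

Split $Y\setminus A^0$ according to the witnesses held after the last round for $A^s$, and apply Lemma 2.8 to each piece. Witnesses created in Phase 1 are pairwise disjoint, and so are those created in any one round. Hence each element lies in at most $T+1$ of these grids. Each grid has $\sqrt{\lambda b}=O(\sqrt c\log^2h)$.

For $e\in Y\cap A^0$, inequality (6) and the definition of $\delta_e$ give $g(\{e\})\le\delta_e+m_e$. Summing all pieces by (1),
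$$g(Y)\le2u^s(Y)+\delta(A^0)+O(\sqrt c\log^3h)\cdot m(\mathcal N).$$
Finally, $y\le0$ outside $A$, so
$$f(Y\cup A)=g(Y)+y(Y\cup A)\le g(Y)+f(A).$$
The lemma follows from (5) and Lemma 2.5. ∎

### 2.4 Proof of Lemma 2.3

*Phase 1.* Each iteration makes $O(c)$ queries. At most $n/c^2$ iterations label a grid of side $c$. By Lemma 2.5 and (2), the number of iterations that accept an element is at most $6\,\mathrm{OPT}/\theta_0\le6n/c^2$.

A non-empty $I_j$ has $\theta_j\le\mathrm{OPT}\le n\theta_0$, so there are $O(\log n)$ levels. A grid of side one is therefore used only when $|U|=O(c^2\log n)$. Each such iteration makes $O(1)$ queries and removes an element from $U$. In total, Phase 1 makes $O(n/c+c^2\log n)$ queries.

*Phase 2.* Consider a round with parameter $b$. Its settled grids of side $b$ are disjoint and cost $O(b)$ queries each, so they cost $O(n/b)$ in total.

Now fix a label. Fewer than $b^2$ iterations use a grid of side one. To count the calls of Probe that return an element, consider the first time at this label that the greedy step stops at a maximal set $G_0$ with $|G_0|<b^2$. Let $S_0$ be the set $S$ at that time, and let $X$ be the set added to $S$ afterwards at this label.

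In the system contracted by $S_0$, both $X$ and $G_0$ are independent, and $G_0$ blocks all of $X\setminus G_0$. Proposition 1.1 gives $|X|\le(p+1)b^2$. So the calls that return an element cost $O(pb^3)$ queries.

Each label is one of the $O(\log n)$ labels of Phase 1, halved at most $T$ times, so there are $O(\log^2n)$ labels. Including step 3, the round makes $O(n/b+pb^3\log^2n)$ queries. Summing over $b=ct^2$ for $t\le T=O(\log n)$ proves the lemma. ∎

## 3 A matching lower bound for $p$-extendible systems

The adversary first concentrates the weight on few elements without changing any answer. It then hides a large independent set among those elements.

**Theorem 3.1.** *Let $k\ge2$ be even, with $32pk\le q+1\le n$. Consider a deterministic algorithm for $p$-extendible systems that makes at most $q$ value queries and at most $2^k/(2n)$ independence queries. Its ratio on non-negative modular functions is at most $4(q+1)/(pn)$.*

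Taking $q=\lfloor n/c\rfloor$ and $k$ a sufficiently large multiple of $\lceil\log n\rceil$ gives the second theorem of the introduction.

*Proof.* Run the algorithm on $f(S)=|S|$ and the uniform matroid of rank $k$. Let $Q_1,\dots,Q_q$ be its value queries and $Y$ its output, so $|Y|\le k$. The polytope
$$\{w\ge0:\ w(\mathcal N)=n,\ \ w(Q_i)=|Q_i|\text{ for all }i\}$$
contains the all-ones vector. Choose a vertex $w$ that minimizes $w(Y)$. Then $w(Y)\le k$, and the support of $w$ lies in a set $D$ of size $q+1$.

Let $H$ be a uniformly random subset of $D$ of size $pk/2$. Define
$$\kappa(S)=|S|-\Big(1-\frac1p\Big)\max\Big\{0,\ |S\cap H|-\frac k2\Big\},\qquad\mathcal I_H=\{S:\kappa(S)\le k\}.$$
Adding an element raises $\kappa$ by an amount in $[1/p,1]$. Suppose that $A\subseteq B\in\mathcal I_H$ and $A+e\in\mathcal I_H$ with $e\notin B$. Then $B+e$ becomes independent after deleting any $p$ elements of $B\setminus A$, or all of them if there are fewer. So $\mathcal I_H$ is $p$-extendible. Also $\kappa(H)=(2-1/p)k/2\le k$, so $H\in\mathcal I_H$.

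Suppose that $\mathcal I_H$ and the uniform matroid disagree on $S$. Then $|S|>k$, $|S\cap H|>k/2$ and $|S\setminus H|\le k$, which gives $|S\cap H|\ge|S|/3$. Since $|H|/|D|\le1/64$, a union bound shows that for fixed $S$ this has probability at most $2^{|S|}64^{-|S|/3}\le2^{-k}$.

Call $H$ *good* if the two systems agree on all independence queries of the run. It fails to be good with probability at most $1/(2n)$. We always have $w(H)\le n$, and $\mathbb E\,w(H)=pkn/(2(q+1))\ge1$. So the good outcomes contribute at least half of this expectation, and some good $H$ has
$$w(H)\ge\frac{pkn}{4(q+1)}.$$
On the instance $(w,\mathcal I_H)$, the algorithm receives the same answers as before and returns $Y$, whose value is at most $k$. ∎

## 4 The optimal ratio on every matroid

In this section, the matroid is fixed, loopless, and known to the algorithm. The standard facts we use about base polytopes and matroid union are in [21].

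**Lemma 4.1.** *For every non-empty $X\subseteq\mathcal N$, a deterministic algorithm with $q$ queries has ratio at most $(r(X)+q)/|X|$ on non-negative modular functions.*

*Proof.* Let $P$ be the base polytope of the restriction to $X$, and let $z\in P$ maximize $\sum_{e\in X}\log z_e$. There are no loops, so $z>0$. First-order optimality gives
$$\sum_{e\in X}y_e/z_e\le|X|\qquad\text{for all }y\in P.\tag{7}$$
Let $F$ be the face of $P$ on which (7) is tight. It contains $z$. For $y\in F$, define weights $w^y_e=y_e/z_e^2$ on $X$, and zero elsewhere.

Run the algorithm on $w^z$, with queries $Q_i$ and output $Y$. By (7), $w^z(Y)\le|X|$. Choose a vertex $y$ of
$$\{y\in F:\ w^y(Q_i)=w^z(Q_i)\text{ for all }i\}$$
that minimizes $w^y(Y)$. On input $w^y$, the algorithm again returns $Y$, and $w^y(Y)\le|X|$.

We imposed at most $q$ equations, so the minimal face of $P$ containing $y$ has dimension at most $q$. Take a base $B$ that is a vertex of this face. The edges of the face at $B$ have directions $\mathbf 1_j-\mathbf 1_i$ with $j\notin B$ and $i\in B$. Every $j\in\operatorname{supp}(y)\setminus B$ occurs in one of them, and directions with distinct $j$ are linearly independent. Hence $|\operatorname{supp}(y)|\le r(X)+q$.

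Since $y$ is a convex combination of independent sets, Cauchy–Schwarz gives
$$\max_{I\in\mathcal I}w^y(I)\ge\sum_{e\in X}\Big(\frac{y_e}{z_e}\Big)^2\ge\frac{|X|^2}{r(X)+q}.\qquad∎$$

Taking $X=\mathcal N$ shows that Theorem 2.4 is optimal, up to a constant, on every matroid of rank $O(n/c)$.

**Theorem 4.2.** *Let $q\ge n^{5/6}$ and $\Gamma=\max_X|X|/(r(X)+q)$. For monotone submodular objectives, the optimal deterministic ratio with $q$ queries is $\Theta(\min\{1,1/\Gamma\})$.*

*Proof.* Lemma 4.1 shows that no better ratio is possible. For the algorithm, let $c=\lceil\Gamma\rceil\le2n^{1/6}$. By the matroid union theorem, one can find $c$ independent sets that cover all but
$$\max_X\big(|X|-c\,r(X)\big)\le cq$$
elements. Query these $c$ sets.

Pad the uncovered elements with dummy coloops of zero marginal value until there are exactly $cq$ of them. Apply Theorem 2.4 to this instance with parameter $2c$, which is allowed because $(2c)^5\le cq$. The total number of queries is at most $c+q/2\le q$.

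By (1) and monotonicity, $\mathrm{OPT}$ is at most the sum of the values of the $c$ sets plus the optimum on the uncovered elements. The best set found is therefore an $\Omega(1/c)$ approximation. ∎

## 5 Conclusion

Non-monotonicity does not force a deterministic algorithm to spend a query on each element. For $pc\le n^{1/5}$, general submodular objectives admit the same trade-off $\Theta(1/(pc))$ as modular ones.

Our constants are large and unoptimized, and we do not improve the ratios of [4] at their budgets of $n$ and $2n$ queries. It remains open whether non-monotonicity changes the leading constant, and whether the trade-off persists for much smaller budgets. The systems of Section 3 are not shown to be $p$-matchoids, so it is also open whether $p$-matchoids admit a deterministic ratio of $\Omega(1/(p+c))$ with $n/c$ queries.
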